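# The Complexity Exponent 2 of the Projected Gradient Method with Bounded Stepsizes Is Sharp for Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoai, Hoang and Lara proved that their adaptive projected gradient algorithm MPG-NGD stops after $O(\varepsilon^{-2})$ iterations when the objective is quasiconvex and $L$-smooth on the feasible set. We show that the exponent 2 cannot be lowered in any bound that depends at most polynomially on the dimension, even for feasible sets of diameter one. For every $\delta\in(0,1)$ and all small $\varepsilon$, we construct such a set in dimension $O_\delta(\ln(1/\varepsilon))$, and a function that is pseudoconvex and 1-smooth on it, for which the projected gradient method needs $\varepsilon^{-2+\delta}$ iterations. One instance works for all stepsize sequences below a prescribed bound, so the result covers MPG-NGD, PG-NGD, GDA and Armijo backtracking. We also prove that $\delta$ cannot be zero in this generality: if the stepsizes are bounded away from zero and at most $1/(9L)$, then $O(\varepsilon^{-2}/\ln^2(1/\varepsilon))$ iterations suffice, uniformly in the dimension.

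**Keywords:** Quasiconvex programming, Pseudoconvex function, Projected gradient method, Adaptive stepsize, Lower complexity bound

**Mathematics Subject Classification:** 90C26; 90C30; 90C60.

## 1 Introduction

We study the problem

$$\min\{f(x):x\in C\},\tag{P}$$

in which $C\subseteq\mathbb R^n$ is closed and convex. Our hypotheses are those of Hoai, Hoang and Lara [11].

**Assumption 1.** *The set $X^*$ of minimizers of (P) is nonempty. The minimum value is denoted by $f^*$.*

**Assumption 2.** *On $C$, the function $f$ is quasiconvex and differentiable, and $\nabla f$ is $L$-Lipschitz.*

From $x^0\in C$ and stepsizes $\lambda_k>0$, the projected gradient (PG) method computes

$$x^{k+1}=P_C\big(x^k-\lambda_k\nabla f(x^k)\big),\qquad r_k=\frac{\|x^{k+1}-x^k\|}{\lambda_k},\tag{1}$$

and stops when the residual $r_k$ falls below a tolerance $\varepsilon$.

Several rules choose $\lambda_k$ without knowing $L$. Thang and Hai [16] proved convergence of the iterates under Assumptions 1 and 2 for their rule GDA, whose stepsizes never increase. The rule PG-NGD [12] allows the stepsizes to grow. Its modification MPG-NGD [11] keeps this feature, converges under the same assumptions, and stops after $O(\varepsilon^{-2})$ iterations [11, Theorem 4.3(iii)].

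The proof of this last bound does not use quasiconvexity, so one may hope to improve it. Some control of the distance to $X^*$ is needed, as $f(x)=-2\varepsilon x$ on $[0,1/\varepsilon]$ shows. With such control, convexity reduces the complexity of PG to $O(\varepsilon^{-1})$ [3, Chapter 10]. We ask how much of this gain survives under Assumption 2.

In the general nonconvex case, lower bounds are well developed. Cartis, Gould and Toint [7] gave examples on which steepest descent takes $\varepsilon^{-2+\delta}$ iterations, with iterates that escape to infinity. Carmon et al. [6, Section 6] proved an $\Omega(\varepsilon^{-2})$ oracle bound with bounded distance to the minimizers. Recent papers treat fixed dimension [18] and hard feasible sets [19]. None of these results imposes quasiconvexity.

Under generalized convexity, there are efficiency estimates for subgradient methods [14] and lower bounds for quasar-convex functions [10]. It is also known that gradient curves of quasiconvex functions have length at most $e^{O(n\ln n)}$ times their diameter [15, 9]. We know of no published lower bound for (1) under Assumption 2, at bounded distance from $X^*$, beyond those inherited from convex problems.

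This paper proves two results.

* **No polynomial improvement is possible** (Theorem 3.5 and Corollary 3.6). For any prescribed upper bound on the stepsizes, PG may need $\varepsilon^{-2+\delta}$ iterations. This happens with $\operatorname{diam}C=1$, $n=O_\delta(\ln(1/\varepsilon))$, and $f$ pseudoconvex and 1-smooth on $C$.
* **A logarithmic improvement holds for short steps** (Theorem 4.3). If $0<\underline\lambda\le\lambda_k\le1/(9L)$, then $O(\varepsilon^{-2}/\ln^2(1/\varepsilon))$ iterations suffice, with a constant depending only on $L$, $\underline\lambda$ and $\operatorname{dist}(x^0,X^*)$. By [6], this fails without quasiconvexity.

Our feasible set is the convex hull of a helix, obtained by discretizing the frequencies of a screw line of von Neumann and Schoenberg [17]. The objective is specified through its level sets, as in many counterexamples in convex optimization [4]. Its defining equation resembles that of Huber's location estimators [13], used at all scales at once. The main difficulty is to bound the Hessian independently of the length of the helix. The upper bound combines the usual quasi-Fejér inequality [5, 11, 16] with a Carleson-type summation over a tree of intervals.

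Section 2 collects the tools and recalls MPG-NGD. Section 3 contains the lower bound and Section 4 the upper bound. Section 5 states what remains open. Some integral estimates are proved in the Appendix.

## 2 Preliminaries

**Definition 2.1.** A differentiable function $f$ is called

(i) *$L$-smooth on $C$* if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in C$;

(ii) *quasiconvex on $C$* if all the sets $\{x\in C:f(x)\le a\}$ are convex;

(iii) *pseudoconvex on $C$* if $x,y\in C$ and $\langle\nabla f(x),y-x\rangle\ge0$ imply $f(y)\ge f(x)$.

**Lemma 2.1.** [2, 3] *If $f$ is $L$-smooth on $C$, then for $x,y\in C$,*

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2 .$$

*Consequently, for $t\in[0,1]$,*

$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\tfrac L2t(1-t)\|x-y\|^2.\tag{2}$$

**Lemma 2.2.** [2, Theorem 9.8] *A point $z\in C$ equals $P_C(x)$ exactly when $\langle x-z,y-z\rangle\le0$ for all $y\in C$.*

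**Lemma 2.3.** [1] *If $f$ is differentiable and quasiconvex on $C$, and $x,y\in C$ satisfy $f(y)\le f(x)$, then $\langle\nabla f(x),y-x\rangle\le0$.*

---

**Algorithm 1** (MPG-NGD) [11]

**Step 0.** The data are $x^0\in C$, $\lambda_0>0$, $0<\eta_1<\eta_0<1$, $\varepsilon>0$, and a positive summable sequence $\{\varepsilon_k\}$. Obtain $x^1$ from (1) and let $k=1$.

**Step 1.** With $e_k=f(x^k)-f(x^{k-1})-\langle\nabla f(x^{k-1}),x^k-x^{k-1}\rangle$, let

$$\lambda_k=\begin{cases}\eta_1\|x^k-x^{k-1}\|^2/e_k&\text{if }\lambda_{k-1}e_k>\eta_0\|x^k-x^{k-1}\|^2,\\(1+\varepsilon_{k-1})\lambda_{k-1}&\text{otherwise.}\end{cases}$$

**Step 2.** Obtain $x^{k+1}$ from (1). Stop if $r_k<\varepsilon$. Otherwise increase $k$ and go to Step 1.

---

**Remark 1.** PG-NGD is the same scheme with $e_k=\|\nabla f(x^k)-\nabla f(x^{k-1})\|\,\|x^k-x^{k-1}\|$. In both algorithms the first case of Step 1 reduces the stepsize. Hence, on every instance,

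$$\lambda_k\le\bar\lambda:=\lambda_0\prod_{j\ge0}(1+\varepsilon_j)<\infty .$$

If $L\bar\lambda\le\eta_0$, the first case never occurs. For GDA and for the Armijo backtracking method PGB, as stated in [11], we have $\lambda_k\le\bar\lambda:=\lambda_0$.

## 3 A lower bound for minimizing a pseudoconvex function over a compact convex set

Fix $\beta\in(0,\frac12]$ and an integer $N\ge2$, and put

$$\alpha=\beta/2,\qquad\kappa=\beta/4,\qquad\gamma=\Gamma(1-\beta)\ge1.$$

A mesh size $\theta\in(0,1]$ will be chosen in Lemma 3.2. In this section and in the Appendix, $c\ge1$ denotes a constant that depends only on $\beta$ and may change between occurrences. In particular, it does not depend on $N$ or $\theta$.

**The feasible set.** Let $\zeta_l=\theta(1+\theta)^l/N$, and let $M$ be the least integer with $\zeta_M\ge1/\theta$. Divide $(0,\infty)$ into the cells

$$Z_0=(0,\zeta_0],\qquad Z_l=(\zeta_{l-1},\zeta_l]\quad(0<l<M),\qquad Z_M=(\zeta_{M-1},\infty).$$

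Write $\hat\xi=\zeta_l$ for $\xi\in Z_l$. Inspection of the cells gives

$$\min\{\xi,1\}\le\hat\xi\le\max\{1/N,2\xi\},\qquad|\hat\xi-\xi|\le\theta\,(1/N+\xi+\xi^2).\tag{3}$$

Let $n=2(M+1)$, and identify $\mathbb R^n$ with $\mathbb C^{M+1}$, so that $\langle x,y\rangle=\operatorname{Re}\sum_l\bar x_ly_l$. Define

$$w_l=\int_{Z_l}\xi^{-\beta}e^{-\xi}\,d\xi,\qquad v(u)=\Big(\frac{\sqrt{w_l}}{\zeta_l}\,e^{\mathrm i\zeta_lu}\Big)_{l=0}^M,\qquad C_0=\operatorname{conv}\{v(u):0\le u\le N\}.$$

The set $C_0$ is compact, and

$$\langle v'(s),v'(u)\rangle=S'(u-s),\qquad\text{where}\quad S(t)=\int_0^\infty\xi^{-\beta}e^{-\xi}\,\frac{\sin(\hat\xi t)}{\hat\xi}\,d\xi.\tag{4}$$

In particular, $\|v'(s)\|^2=S'(0)=\gamma$.

**Affine functions at each scale.** For $y>0$ and $m\ge1$, let

$$\chi(y)=e^{-y}\big((1+\mathrm i\kappa)y^{-\beta}+\mathrm i\kappa y^{-\alpha}\big),\qquad\omega_m(t)=\operatorname{Re}\int_0^\infty\chi(m\xi)\,\frac{e^{\mathrm i\hat\xi t}-1}{\mathrm i\hat\xi}\,d\xi .$$

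Let $g_m(s)\in\mathbb R^n$ have the complex coordinates

$$g_m(s)_l=\frac{v'(s)_l}{w_l}\int_{Z_l}\overline{\chi(m\xi)}\,d\xi .$$

Then $\langle g_m(s),v'(u)\rangle=\omega_m'(u-s)$, and integration gives

$$\langle g_m(s),v(u)-v(s)\rangle=\omega_m(u-s).\tag{5}$$

The following estimates are proved in the Appendix.

**Lemma 3.1.** *For $m\ge1$, $|t|\le N$ and $s\in\mathbb R$:*

*(i) $\omega_m(t)\ge m^{-\beta}\omega_1(t)-c|t/m|^\alpha$.*

*(ii) $\omega_m(t)\ge2^\beta\omega_{2m}(t)+c^{-1}|t/m|^\alpha-c$.*

*(iii) $m\,\omega_m'(t)\ge\frac\beta2(1+|t/m|)^{-1}-c\,\theta^\alpha(1+|t/m|^\alpha)$.*

*(iv) For $j=0,1$,*
$$\|g_m^{(j)}(s)\|\le c\,m^{-1/2}\big(\tfrac1m+\tfrac1N\big)^j,\qquad|\omega_m^{(j+1)}(t)|\le c\,m^{-1}\big(\tfrac1m+\tfrac1N\big)^j.$$

*(v) $\omega_1=S-G$, where $G$ is even and $G(0)=0$. The derivatives of $S$ and $G$ of orders $1,2,3$ are bounded by $c$ on $\mathbb R$, and*
$$|S(t)|+G(t)\le c(1+|t|^\beta),\qquad G(t)\ge c^{-1}\min\{t^2,|t|^\beta\}.$$

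**The objective.** From now on $m$ ranges over $\{1,2,4,\dots\}$. Put $b_1=0$ and $b_m=2$ for $m\ge2$, and define

$$\ell_m(x,s)=b_m+\langle g_m(s),x-v(s)\rangle,\qquad\Phi(x,s)=\sum_m\big(1-\ell_m(x,s)\big)_+^3.$$

By Lemma 3.1(iv), $\ell_m\to2$ locally uniformly as $m\to\infty$, so the sum is locally finite. Thus $\Phi$ is $C^2$ on $\mathbb R^n\times\mathbb R$ and convex in $x$. The objective will be a negative multiple of the solution $s=U(x)$ of $\Phi(x,s)=1$.

The next lemma is the key step. It rests on the fact that, at a point of $C_0$, only comparable scales $m$ can contribute to this equation. A subscript $s$ denotes a partial derivative.

**Lemma 3.2.** *There is $\theta\in(0,1]$, depending only on $\beta$, with the following property. If $x\in C_0$, $s\in[0,N]$ and $\Phi(x,s)=1$, then for some $\mu\ge1$ we have, at $(x,s)$,*

$$\Phi_s\ge\frac1{c\mu},\quad\|\nabla_x\Phi\|\le\frac c{\mu^{1/2}},\quad\|\nabla_x^2\Phi\|\le\frac c\mu,\quad\|\nabla_x\Phi_s\|\le\frac c{\mu^{3/2}},\quad|\Phi_{ss}|\le\frac c{\mu^2}.\tag{6}$$

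*Proof.* Write $x=\mathbb E\,v(u)$, where $u$ is a random variable with finitely many values in $[0,N]$. By (5),

$$\ell_m(x,\cdot)=b_m+\mathbb E\,\omega_m(u-\cdot).\tag{7}$$

Put $T=\mathbb E|u-s|^\alpha$ and $\mu=\max\{1,T^{1/\alpha}\}\le N$. Since $\Phi(x,s)=1$, every $\ell_m=\ell_m(x,s)$ is nonnegative. Call $m$ *active* if $\ell_m<1$. Inactive terms contribute nothing to the derivatives in (6).

Let $m$ be active. Since $\mathbb E\,\omega_{2m}(u-s)=\ell_{2m}-2\ge-2$, Lemma 3.1(ii) gives

$$1>\ell_m\ge-2^{1+\beta}+c^{-1}Tm^{-\alpha}-c .$$

Hence $T\le cm^\alpha$. If $m\ge2$, Lemma 3.1(i) also gives

$$1>\ell_m\ge2+m^{-\beta}\ell_1-cTm^{-\alpha}\ge2-cTm^{-\alpha},$$

so $m^\alpha\le cT$. Therefore every active $m$ satisfies

$$\mu/c\le m\le c\mu,\tag{8}$$

and there are at most $c$ active scales.

By Markov's inequality, $|u-s|\le2^{1/\alpha}\mu$ with probability at least $\frac12$. For active $m$, it follows from (7), (8) and Lemma 3.1(iii) that

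$$-m\,\partial_s\ell_m=\mathbb E\big[m\,\omega_m'(u-s)\big]\ge c^{-1}-c\,\theta^\alpha .$$

The constants here do not depend on $\theta$. We can thus fix $\theta=\theta(\beta)$ so that the right-hand side is at least $1/(2c)$. Since $0\le(1-\ell_m)_+\le1$,

$$\Phi_s=3\sum_m(1-\ell_m)_+^2(-\partial_s\ell_m)\ge\frac1{c\mu}\sum_m(1-\ell_m)_+^3=\frac1{c\mu}.$$

Finally, (7), (8), Lemma 3.1(iv) and $\mu\le N$ show that for active $m$,

$$\|\nabla_x\ell_m\|\le c\mu^{-1/2},\quad|\partial_s\ell_m|\le c\mu^{-1},\quad\|\nabla_x\partial_s\ell_m\|\le c\mu^{-3/2},\quad|\partial_s^2\ell_m|\le c\mu^{-2}.$$

As $\nabla_x^2\ell_m=0$, the chain rule gives the remaining bounds in (6). □

We keep this value of $\theta$. Since $M\le1+\ln(N/\theta^2)/\ln(1+\theta)$, we now have $n\le c\ln N$.

**Lemma 3.3.** *For each $x\in C_0$ there is a unique $U(x)\in[0,N]$ with $\Phi(x,U(x))=1$. The function $f_0=-\gamma U$ extends to a $C^2$ function near $C_0$. It is quasiconvex, pseudoconvex and $c$-smooth on $C_0$. Moreover,*

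$$U(v(s))=s,\qquad\nabla f_0(v(s))=-g_1(s)\qquad(0\le s\le N).\tag{9}$$

*Proof.* Fix $x\in C_0$. By Lemma 3.2, the function $\Phi(x,\cdot)-1$ has positive derivative at each of its zeros in $[0,N]$. It therefore has at most one zero there, and it is negative before such a zero and positive after it.

For $u\in[0,N]$ we have $\Phi(v(u),u)=1$, and hence $\Phi(v(u),0)\le1$. By convexity, $\Phi(x,0)\le1$ on $C_0$. The same inequality gives $\omega_1(u)=\ell_1(v(u),0)\ge0$. Since $\omega_1(u)+\omega_1(-u)=-2G(u)\le0$, we get $\omega_1\le0$ on $[-N,0]$. By (7), $\ell_1(x,N)\le0$, so $\Phi(x,N)\ge1$. Thus $U(x)$ exists, and

$$\{x\in C_0:U(x)\ge s\}=\{x\in C_0:\Phi(x,s)\le1\}\qquad(0\le s\le N).$$

These sets are convex, so $f_0$ is quasiconvex.

The graph of $U$ is compact, so $U$ is continuous. As $\Phi_s>0$ on this graph, the implicit function theorem gives a $C^2$ extension, with $\nabla U=-\nabla_x\Phi/\Phi_s$ and

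$$\nabla^2U=-\frac{\nabla_x^2\Phi+\nabla_x\Phi_s\,\nabla U^\top+\nabla U\,\nabla_x\Phi_s^\top+\Phi_{ss}\nabla U\,\nabla U^\top}{\Phi_s}.$$

By (6), $\|\nabla U\|\le c\mu^{1/2}$, and each term of the numerator has norm at most $c/\mu$. Hence $\|\nabla^2U\|\le c$ on the convex set $C_0$.

Suppose that $x,y\in C_0$ and $\langle\nabla f_0(x),y-x\rangle\ge0$, and put $s=U(x)$. Then $\langle\nabla_x\Phi(x,s),y-x\rangle\ge0$, so $\Phi(y,s)\ge1$ by convexity. This gives $U(y)\le s$ and proves pseudoconvexity.

At $(v(s),s)$ only $m=1$ is active, and $\partial_s\ell_1=-\omega_1'(0)=-\gamma$. This gives (9). □

We next show that PG never leaves the helix.

**Lemma 3.4.** *There is $t_0>0$, depending only on $\beta$, such that for every $s\in[0,N-1]$ and $t\in(0,t_0]$ there is $p\in(0,1]$ with*

$$P_{C_0}\big(v(s)-t\nabla f_0(v(s))\big)=v(s+p),\qquad\|v(s+p)-v(s)\|\ge t/2 .$$

*Proof.* By Lemma 3.1(v), $G''(0)\ge1/c$ and $|G'''|\le c$. Together with the lower bound on $G$, this gives $a>0$ and $u_0\in(0,1]$, depending only on $\beta$, such that

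$$G''(u)\ge a\quad(|u|\le u_0),\qquad G(u)\ge a(1+|u|^\beta)\quad(u_0\le|u|\le N).\tag{10}$$

Let $p_0\in(0,u_0]$ be small in terms of $\beta$, and put $\tau(p)=S(p)/\omega_1'(p)$. Since $S'(0)=\omega_1'(0)=\gamma$, for $0\le p\le p_0$ we have

$$\omega_1'(p)\ge\gamma/2,\qquad|\tau(p)-p|\le cp^2\le p/2.$$

Set $t_0=p_0/2$. Given $t\in(0,t_0]$, continuity provides $p\in(0,p_0]$ with $\tau(p)=t$.

By (9) and Lemma 2.2, the projection equals $v(s+p)$ provided that

$$u\mapsto\langle v(s)+tg_1(s)-v(s+p),\,v(s+u)\rangle$$

attains its maximum over $[-N,N]$ at $u=p$. By (4) and (5), this function equals $pH(u)$ plus a constant, where

$$H(u)=\frac tp\,\omega_1(u)-\frac1p\int_0^pS(u-q)\,dq .$$

Our choice of $p$ gives $pH'(p)=t\omega_1'(p)-S(p)=0$. Furthermore,

$$H(u)+G(u)=\Big(\frac tp-1\Big)\omega_1(u)+\frac1p\int_0^p\big(S(u)-S(u-q)\big)\,dq .$$

Since $|t/p-1|\le cp$, Lemma 3.1(v) yields, for $|u|\le N$,

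$$|H(u)+G(u)|\le cp(1+|u|^\beta),\qquad|H''(u)+G''(u)|\le cp .$$

If $p_0$ is small enough, (10) shows that $H$ is concave on $[-u_0,u_0]$, so $H\le H(p)$ there. It also shows that $H(u)\le-a/2$ for $u_0\le|u|\le N$, whereas $H(p)\ge-cp>-a/2$. This proves the formula for the projection. Lastly, by (4),

$$\sqrt\gamma\,\|v(s+p)-v(s)\|\ge\langle v'(s),v(s+p)-v(s)\rangle=S(p)=t\omega_1'(p)\ge t\gamma/2,$$

and $\gamma\ge1$. □

**Theorem 3.5.** *For every $\beta\in(0,\frac12]$ there is a constant $c=c(\beta)$ such that the following holds for all $L,R,\bar\lambda>0$ and all integers $N\ge2$. There exist a compact convex set $C\subset\mathbb R^n$, a function $f$ of class $C^2$ near $C$, and $x^0\in C$ such that*

*(i) $n\le c\ln N$, $\operatorname{diam}C=R$ and $f(x^0)-f^*\le LR^2$;*

*(ii) Assumptions 1 and 2 hold, and $f$ is pseudoconvex on $C$;*

*(iii) for every choice of stepsizes $\lambda_k\in(0,\bar\lambda]$, the iteration (1) satisfies*

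$$r_k\ge\frac{\min\{L,1/\bar\lambda\}\,R}{c\,N^{(1+\beta)/2}},\qquad k=0,\dots,N-1 .$$

*Proof.* Let $D_0=\operatorname{diam}C_0$. By (4) and Lemma 3.1(v), for $s,u\in[0,N]$,

$$\|v(u)-v(s)\|^2=2\int_0^{|u-s|}S(t)\,dt\le cN^{1+\beta}.$$

Hence $D_0\le cN^{(1+\beta)/2}$. Lemma 3.4 gives $D_0\ge t_0/2$, so by Lemma 2.1,

$$f_0(v(0))-\min_{C_0}f_0\le\|g_1(0)\|D_0+cD_0^2\le cD_0^2 .$$

Choose $L_0=L_0(\beta)$ so that $f_0$ is $L_0$-smooth on $C_0$ and this gap is at most $L_0D_0^2$. Put $h=R/D_0$ and $\sigma=\min\{L/L_0,\,t_0/\bar\lambda\}$, and define

$$C=hC_0,\qquad f(x)=\sigma h^2f_0(x/h),\qquad x^0=hv(0).$$

Then (i) and (ii) hold.

The points $x^k/h$ are the PG iterates for $f_0$ on $C_0$, with stepsizes $\sigma\lambda_k\le t_0$. By Lemma 3.4 and induction, $x^k=hv(s_k)$ with $0\le s_k\le k$ for all $k\le N$. The same lemma gives $r_k\ge\sigma h/2$ for $k\le N-1$, which implies (iii). □

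**Corollary 3.6.** *Fix $\delta\in(0,1)$ and one of the algorithms MPG-NGD, PG-NGD, GDA and PGB, with any admissible parameters. For every sufficiently small $\varepsilon$, there are an instance of (P) and a point $x^0$ from which the algorithm performs at least $\varepsilon^{-2+\delta}$ iterations. The instance satisfies*

$$n=O_\delta(\ln(1/\varepsilon)),\qquad\operatorname{diam}C=1,\qquad f(x^0)-f^*\le1,$$

*and $f$ is pseudoconvex and 1-smooth on $C$. For MPG-NGD and PG-NGD, the stepsize increases at every iteration.*

*Proof.* Take $\bar\lambda$ from Remark 1, and apply Theorem 3.5 with $\beta=\delta/2$, $R=1$ and $N=\lceil\varepsilon^{-2+\delta}\rceil$. Use $L=\min\{1,\eta_0/\bar\lambda\}$ for the first two algorithms and $L=1$ for the others. Since $(2-\delta)(1+\beta)/2=1-\delta^2/4<1$, the bound in (iii) exceeds $\varepsilon$ when $\varepsilon$ is small. The last claim follows from Remark 1. □

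**Remark 2.** The bound in the proof of [11, Theorem 4.3(iii)] is

$$\tilde k+\frac{f(x^{\tilde k})-\lim_kf(x^k)}{(1-\eta_0)\lambda_{\tilde k}\,\varepsilon^2},$$

where $\tilde k$ is an index from which the stepsize is never reduced. On our instances, $\tilde k=1$, $\lambda_{\tilde k}\ge\lambda_0$, and the numerator is at most 1. All constants in that bound therefore stay bounded as $\varepsilon\to0$.

**Remark 3.** Lemma 3.2 uses the fact that $x$ is a convex combination of points of the helix. Accordingly, $f$ is claimed to be quasiconvex on $C$ only, as Assumption 2 requires. In general, such functions need not have continuous quasiconvex extensions to $\mathbb R^n$ [8].

## 4 A logarithmic improvement for quasiconvex programming with short stepsizes

In this section, Assumptions 1 and 2 hold and

$$0<\underline\lambda\le\lambda_k\le\frac1{9L}\qquad\text{for all }k.\tag{11}$$

Replacing $f$ by $f/L$ and $\lambda_k$ by $L\lambda_k$, we assume in the proofs that $L=1$. The constants $c,c_1,c_2$ now depend only on the rescaled $\underline\lambda$. Put

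$$d^k=x^{k+1}-x^k,\qquad\gamma_k=-\langle\nabla f(x^k),d^k\rangle,\qquad\Delta_k=f(x^k)-f(x^{k+1}).$$

By Lemma 2.2,

$$\langle d^k,x^{k+1}-y\rangle\le\lambda_k\big(\gamma_k+\langle\nabla f(x^k),y-x^k\rangle\big)\qquad(y\in C).\tag{12}$$

Taking $y=x^k$ and using smoothness, we obtain for $t\in[0,1]$

$$\|d^k\|^2\le\lambda_k\gamma_k\le\tfrac19\gamma_k,\qquad\frac d{dt}f(x^k+td^k)\le-\tfrac89\gamma_k,\qquad\gamma_k\le\tfrac98\Delta_k.\tag{13}$$

Fix $N\ge2$, and suppose that $d^1,\dots,d^N$ are nonzero. Then $f$ decreases strictly along the polygon with vertices $x^1,\dots,x^{N+1}$. For $a\in[f(x^{N+1}),f(x^1)]$, let $x(a)$ be the point of the polygon at which $f=a$. All levels below lie in this range.

**Lemma 4.1.** *Let $y\in C$.*

*(i) If $f(y)\le b\le a$, then $\|x(b)-y\|^2\le\|x(a)-y\|^2+(a-b)/4$.*

*(ii) If $x\in[x^k,x^{k+1}]$, then $f(x)-f(y)\le\frac34\|x-y\|^2+c_1\Delta_k$.*

*Proof.* (i): Whenever $f(y)\le f(x^k)$, Lemma 2.3, (12) and (13) give

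$$\frac d{dt}\|x^k+td^k-y\|^2\le2\langle d^k,x^{k+1}-y\rangle\le\tfrac29\gamma_k\le-\frac14\,\frac d{dt}f(x^k+td^k).$$

Integrate along the polygon from $x(a)$ to $x(b)$.

(ii): Let $\rho=\|x-y\|$. By $f(x)\le f(x^k)$, Lemma 2.1 and (12),

$$f(x)-f(y)\le\gamma_k+\frac{\|d^k\|(\rho+\|d^k\|)}{\underline\lambda}+\frac{(\rho+\|d^k\|)^2}2 .$$

Young's inequality and (13) finish the proof. □

For an interval of levels $I=[b,a)$, define

$$D(I)=\|x(a)-x(b)\|^2,\qquad Q(I)=\sqrt{|I|\,(D(I)+|I|)},$$

$$E_y(I)=\|x(a)-y\|^2-\|x(b)-y\|^2+\tfrac14|I|,\qquad V(I)=\inf\{E_y(I):y\in C,\ f(y)\le b\}.$$

The quantity $E_y(I)$ is affine in $y$ and additive in $I$. Lemma 4.1(i) and the choice $y=x(b)$ show that

$$0\le V(I)\le D(I)+|I|/4.$$

Thus $V(I)$ is the least slack in the inequality of Lemma 4.1(i). We call $I$ *regular* if $D(I)\ge|I|$, and we set $K=10^6$.

**Lemma 4.2.** *If $I$ is divided into $K$ equal intervals $I_1,\dots,I_K$, then*

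$$1.06\sum_{I_i\text{ regular}}Q(I_i)\le1.01\,Q(I)+\sqrt K\Big(V(I)-\sum_{i=1}^KV(I_i)\Big).$$

*Proof.* Write $I=[b,a)$, $h=|I|$ and $\rho=\sqrt{D(I)+h}$. Let $I_i=[a_{i-1},a_i)$, where $a_i=b+ih/K$. By Lemma 4.1(i),

$$\|x(a_i)-x(b)\|^2\le D(I)+h/4\le\rho^2.$$

It follows that $D(I_i)+|I_i|\le4\rho^2$, so

$$Q(I_i)\le2Q(I)/\sqrt K.\tag{14}$$

Take $y\in C$ with $f(y)\le b$. Put $\tau=\sqrt{h/K}/\rho\le1$ and

$$z=(1-\tau)y+\tau x(b),\qquad z_i=(1-\tau)y+\tau x(a_i),\qquad y_i=\tfrac14z+\tfrac34z_i .$$

Quasiconvexity gives $f(z)\le b$ and $f(z_i)\le a_i$. Also $\|z-z_i\|^2\le h/K$. Hence, by (2),

$$f(y_i)\le b+\Big(\frac{3i}4+\frac3{32}\Big)\frac hK\le a_{i-1}\qquad(i\ge5).$$

For $i\ge5$ we may therefore use $y_i$ in the definition of $V(I_i)$:

$$V(I_i)\le(1-\tau)E_y(I_i)+\frac\tau4E_{x(b)}(I_i)+\frac{3\tau}4\Big(\frac{|I_i|}4-D(I_i)\Big).$$

For $i\le4$ we use $V(I_i)\le E_y(I_i)$. All the numbers $E_y(I_i)$ and $E_{x(b)}(I_i)$ are nonnegative. Summing over $i$ and taking the infimum over $y$ gives

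$$\sum_iV(I_i)\le V(I)+\frac{\tau\rho^2}4-\frac{3\tau}4\sum_{i\ge5}D(I_i).$$

Now $D(I_i)\ge2\rho\sqrt{D(I_i)/K}-\rho^2/K$ and $\tau\rho^2=Q(I)/\sqrt K$. Therefore

$$\frac32\sum_{i\ge5}\sqrt{|I_i|D(I_i)}\le Q(I)+\sqrt K\Big(V(I)-\sum_iV(I_i)\Big).$$

For regular $I_i$ we have $\sqrt{|I_i|D(I_i)}\ge Q(I_i)/\sqrt2$, and $3/(2\sqrt2)>1.06$. By (14), the first four intervals satisfy $1.06\sum_{i\le4}Q(I_i)\le0.01\,Q(I)$. □

**Theorem 4.3.** *Suppose that Assumptions 1 and 2 and condition (11) hold. Then for every $x^*\in X^*$ and $N\ge2$, the iteration (1) satisfies*

$$\min_{1\le k\le N}r_k\le\frac{c\,L\|x^0-x^*\|}{\sqrt N\,\ln N},$$

*where $c$ depends only on $\underline\lambda L$.*

*Proof.* We may assume that $L=1$ and that $d^1,\dots,d^N$ are nonzero. Put

$$I_*=[f(x^{N+1}),f(x^1)),\qquad\Delta=\min_{1\le k\le N}\Delta_k,\qquad J=\lfloor\log_KN\rfloor .$$

Let $\nu(I)$ count the indices $k\in\{1,\dots,N\}$ with $f(x^{k+1})\in I$. Divide $I_*$ repeatedly into $K$ equal parts, and let $\mathcal T$ consist of the intervals of generations $0,\dots,J$ with $\nu(I)\ge1$. Every $I\in\mathcal T$ has $|I|\ge|I_*|/N\ge\Delta$, so

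$$\Delta\,\nu(I)\le|I|+\Delta\le2|I|.\tag{15}$$

For $I\in\mathcal T$, let $\Sigma(I)$ be the sum of $Q(I')$ over all $I'\in\mathcal T$ with $I'\subseteq I$. The proof has three steps.

*Step 1: irregular intervals contribute at most $c|I|$ to $\Sigma(I)$.* Let $I'=[b,a)\in\mathcal T$ be irregular and contained in $I$. Assign to it the index $k$ with $f(x^{k+1})<a\le f(x^k)$. Since $\nu(I')\ge1$, we have $f(x^{k+1})\in I'$. Lemma 4.1(ii), with $x=x(a)$ and $y=x(b)$, gives $|I'|\le4c_1\Delta_k$.

Each generation contains at most one interval assigned to a given $k$. The intervals assigned to $k$ thus have total length at most $2\min\{4c_1\Delta_k,|I|\}$. Among the indices with $f(x^{k+1})\in I$, all but the smallest satisfy $[f(x^{k+1}),f(x^k)]\subset I$. So the irregular intervals have total length at most $(2+8c_1)|I|$. Each of them has $Q(I')\le\sqrt2|I'|$, which proves the claim.

*Step 2: a bound on $\Sigma(I)$.* Sum Lemma 4.2 over all $I'\in\mathcal T$ contained in $I$. The terms involving $V$ telescope, and $V\ge0$. By Step 1,

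$$1.06\big(\Sigma(I)-Q(I)-c|I|\big)\le1.01\,\Sigma(I)+\sqrt K\,V(I).$$

Both $Q(I)$ and $V(I)$ are at most $D(I)+|I|$. Hence

$$\Sigma(I)\le c_2\big(D(I)+|I|\big)=c_2\,Q(I)^2/|I|.\tag{16}$$

*Step 3: summation over the generations.* Let $I'$ run over the children of $I$ in $\mathcal T$, if any. The Cauchy–Schwarz inequality, (16) and (15) give

$$\begin{aligned}\sum_{I'}\sqrt{\Sigma(I')\nu(I')}&\le\sqrt{(\Sigma(I)-Q(I))\,\nu(I)}\\&\le\sqrt{\Sigma(I)\nu(I)}-\frac{Q(I)}2\sqrt{\frac{\nu(I)}{\Sigma(I)}}\\&\le\sqrt{\Sigma(I)\nu(I)}-\nu(I)\sqrt{\frac\Delta{8c_2}}.\end{aligned}$$

In each generation, the numbers $\nu(I)$ add up to $N$. Summing over $\mathcal T$ gives $(J+1)N\sqrt{\Delta/(8c_2)}\le\sqrt{N\Sigma(I_*)}$. By (16),

$$\Delta\,N(J+1)^2\le8c_2^2\big(D(I_*)+|I_*|\big).\tag{17}$$

It remains to bound the right-hand side. Let $R=\|x^0-x^*\|$. The point $x^1$ minimizes $\langle\nabla f(x^0),x-x^0\rangle+\|x-x^0\|^2/(2\lambda_0)$ over $C$. Using Lemma 2.1 twice,

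$$f(x^1)\le f(x^0)+\langle\nabla f(x^0),x^*-x^0\rangle+\frac{R^2}{2\lambda_0}\le f^*+cR^2 .$$

So $|I_*|\le cR^2$. Since $x^*=P_C(x^*-\lambda_0\nabla f(x^*))$ and $P_C$ is nonexpansive, $\|x^1-x^*\|\le2R$. Lemma 4.1(i) with $y=x^*$ then gives $\|x^{N+1}-x^*\|\le cR$, so $D(I_*)\le cR^2$.

As $J+1>\ln N/\ln K$, (17) yields $\Delta\le cR^2/(N\ln^2N)$. Finally, $r_k^2\le9\Delta_k/(8\underline\lambda)$ by (13). □

**Corollary 4.4.** *Under Assumptions 1 and 2, if $\lambda_0\prod_j(1+\varepsilon_j)\le1/(9L)$, then MPG-NGD stops after $O(\varepsilon^{-2}/\ln^2(1/\varepsilon))$ iterations as $\varepsilon\to0$. The implied constant depends only on $L$, $\lambda_0$, $\eta_1$ and $\operatorname{dist}(x^0,X^*)$.*

*Proof.* By [11, Remark 3(i)], $\lambda_k\ge\min\{\lambda_0,2\eta_1/L\}$. Together with Remark 1, this gives (11), and Theorem 4.3 applies. □

**Remark 4.** Applied to the constant stepsize $\min\{\bar\lambda,1/(9L)\}$, Theorem 4.3 shows that Theorem 3.5 is false for $\beta=0$.

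## 5 Conclusion

Under the assumptions of [11], the worst-case complexity exponent of MPG-NGD is exactly 2. No stepsize rule with a fixed upper bound lowers it, even for pseudoconvex problems on sets of unit diameter in logarithmic dimension. For stepsizes satisfying (11), the worst-case number of iterations lies between $\varepsilon^{-2+o(1)}$ and $O(\varepsilon^{-2}/\ln^2(1/\varepsilon))$.

We have not determined the exact factor between these two bounds, nor whether the logarithmic gain persists for longer steps. The lower bound concerns the iteration (1) and makes no claim about unbounded stepsizes or other first-order methods. Its constants deteriorate as $\beta\to0$, so it is an asymptotic worst-case result and does not conflict with the numerical performance reported in [11].

## References

[1] K. J. Arrow and A. C. Enthoven. Quasi-concave programming. *Econometrica*, 29(4):779–800, 1961.

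[2] A. Beck. *Introduction to Nonlinear Optimization: Theory, Algorithms, and Applications with MATLAB*. SIAM, 2014.

[3] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[4] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

[5] R. Burachik, L. M. Graña Drummond, A. N. Iusem, and B. F. Svaiter. Full convergence of the steepest descent method with inexact line searches. *Optimization*, 32:137–146, 1995.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[7] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6):2833–2852, 2010.

[8] C. A. De Bernardi and L. Veselý. Extending quasiconvex functions from uniformly convex sets. *arXiv:2603.05206*, 2026.

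[9] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

[10] O. Hinder, A. Sidford, and N. S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In *COLT*, 2020.

[11] P. T. Hoai, N. D. Hoang, and F. Lara. A modified projected gradient algorithm for solving quasiconvex programming with applications. Preprint, March 2026.

[12] P. T. Hoai, N. T. Vinh, and N. P. H. Chung. A novel stepsize for gradient descent method. *Operations Research Letters*, 53:107072, 2024.

[13] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

[14] K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 90:1–25, 2001.

[15] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38:211–227, 1991.

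[16] T. N. Thang and T. N. Hai. Self-adaptive algorithms for quasiconvex programming and applications to machine learning. *Computational and Applied Mathematics*, 43(249), 2024.

[17] J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the American Mathematical Society*, 50:226–251, 1941.

[18] H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. *arXiv:2612.39689*, 2026.

[19] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. *arXiv:2612.32206*, 2026.

## Appendix A

For $b\in\{\alpha,\beta\}$ and $m\ge1$, put

$$F_{m,b}(t)=\int_0^\infty(m\xi)^{-b}e^{-m\xi}\,\frac{\sin(\hat\xi t)+\mathrm i\,(1-\cos(\hat\xi t))}{\hat\xi}\,d\xi .$$

Then $\operatorname{Im}F_{m,b}\ge0$, $S=\operatorname{Re}F_{1,\beta}$, and

$$\omega_m=\operatorname{Re}\big[(1+\mathrm i\kappa)F_{m,\beta}\big]-\kappa\operatorname{Im}F_{m,\alpha}.\tag{18}$$

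**Lemma A.1.** *For $m\ge1$ and $|t|\le N$,*

$$|F_{m,b}(t)|\le c|t/m|^b,\qquad\operatorname{Im}F_{m,b}(t)\ge c^{-1}\min\{|t/m|^2,|t/m|^b\},\tag{19}$$

$$|F_{m,b}(t)-2^bF_{2m,b}(t)|\le c,\qquad|F_{m,\beta}(t)-m^{-\beta}F_{1,\beta}(t)|\le c|t/m|^\alpha.\tag{20}$$

*Proof.* We may assume $t\ne0$. By (3), $e^{-\xi}/\hat\xi\le1/\xi$. Hence

$$e^{-\xi}\,|e^{\mathrm i\hat\xi t}-1|/\hat\xi\le\min\{|t|,2/\xi\}.\tag{21}$$

Multiplying by $(m\xi)^{-b}$ and integrating gives the first bound in (19).

For the second bound, restrict the integral to $\xi\le\xi_0=\min\{1/m,1/|t|\}$. On this range, (3) gives $\hat\xi\ge\xi$ and $\hat\xi|t|\le2$. Since $1-\cos y\ge y^2/3$ for $|y|\le2$,

$$\operatorname{Im}F_{m,b}(t)\ge\frac{t^2}{3e}\int_0^{\xi_0}(m\xi)^{-b}\xi\,d\xi=\frac{t^2m^{-b}\xi_0^{2-b}}{3e(2-b)},$$

as required.

If $1\le m_1\le m_2$, then $0\le e^{-m_1\xi}-e^{-m_2\xi}\le e^{-\xi}\min\{1,m_2\xi\}$. By (21),

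$$\big|F_{m_2,b}(t)-(m_1/m_2)^bF_{m_1,b}(t)\big|\le\int_0^\infty(m_2\xi)^{-b}\min\{1,m_2\xi\}\min\{|t|,2/\xi\}\,d\xi .$$

The right-hand side is at most $2\int_0^\infty y^{-1-b}\min\{1,y\}\,dy<\infty$. Taking $(m_1,m_2)=(m,2m)$ proves the first bound in (20).

For the second, take $(m_1,m_2)=(1,m)$ and $b=\beta=2\alpha$, and use $\min\{|t|,2/\xi\}\le2|t|^\alpha\xi^{\alpha-1}$. The integral is then at most $2|t/m|^\alpha\int_0^\infty y^{-1-\alpha}\min\{1,y\}\,dy$. □

**Proof of Lemma 3.1.**

(i): By (18), (19) and (20),

$$\omega_m(t)\ge m^{-\beta}\operatorname{Re}\big[(1+\mathrm i\kappa)F_{1,\beta}(t)\big]-c|t/m|^\alpha\ge m^{-\beta}\omega_1(t)-c|t/m|^\alpha .$$

(ii): By (18) and (20),

$$\omega_m(t)-2^\beta\omega_{2m}(t)\ge\kappa(2^\beta-2^\alpha)\operatorname{Im}F_{2m,\alpha}(t)-c .$$

Now apply (19) and the inequality $\min\{y^2,y^\alpha\}\ge y^\alpha-1$ for $y\ge0$.

(iii): Put $y=m\xi$ and $\tau=t/m$, so that $m\,\omega_m'(t)=\operatorname{Re}\int_0^\infty\chi(y)e^{\mathrm i\hat\xi t}\,dy$. We first replace $\hat\xi t$ by $\xi t=y\tau$ and use

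$$\int_0^\infty y^{-b}e^{-y}e^{\mathrm iy\tau}\,dy=\Gamma(1-b)(1-\mathrm i\tau)^{b-1}.$$

We have $\cos((1-\beta)\arctan\tau)\ge\sin(\beta\pi/2)\ge\beta$ and $\Gamma(1-\alpha)\le\gamma$. Therefore

$$\operatorname{Re}\int_0^\infty\chi(y)e^{\mathrm iy\tau}\,dy\ge\gamma(\beta-2\kappa)|1-\mathrm i\tau|^{\beta-1}\ge\frac\beta{2(1+|\tau|)}.$$

To bound the error, note that (3) and $|t|\le N$ give $|\hat\xi t-y\tau|\le\theta(1+(y+y^2)|\tau|)$. Since $|e^{\mathrm ip}-e^{\mathrm iq}|\le2|p-q|^\alpha$ for real $p,q$, the error is at most

$$2\theta^\alpha\int_0^\infty|\chi(y)|\big(1+(y+y^2)^\alpha|\tau|^\alpha\big)\,dy\le c\,\theta^\alpha(1+|\tau|^\alpha).$$

(iv): The Cauchy–Schwarz inequality on each cell $Z_l$ gives

$$\|g_m^{(j)}(s)\|^2=\sum_l\frac{\zeta_l^{2j}}{w_l}\Big|\int_{Z_l}\chi(m\xi)\,d\xi\Big|^2\le\int_0^\infty\hat\xi^{2j}|\chi(m\xi)|^2\xi^\beta e^\xi\,d\xi .$$

Also $|\omega_m^{(j+1)}(t)|\le\int_0^\infty\hat\xi^j|\chi(m\xi)|\,d\xi$. Substitute $y=m\xi$ in both integrals, and use

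$$\hat\xi\le\big(\tfrac1m+\tfrac1N\big)(1+2y),\qquad\xi^\beta e^\xi\le y^\beta e^y.$$

The resulting integrals in $y$ are finite and depend only on $\beta$ and $j$.

(v): By (18), $G=\kappa\operatorname{Im}(F_{1,\beta}+F_{1,\alpha})$, which is even and vanishes at $0$. The bounds on $S$ and $G$ follow from (19). The bounds on their derivatives follow by differentiating under the integral sign, since $\hat\xi\le1+2\xi$. □
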